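# Predictive States versus Hidden States: A Short Proof from Binary Digits

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive state representations (PSRs) describe a dynamical system by the probabilities of a few future events. Singh, James, and Rudary showed that linear PSRs model exactly the systems of finite linear dimension, and that they are strictly more general than finite-order Markov models, HMMs, and POMDPs. The difficult part is strictness, which they take from a construction of Jaeger. We give a short, self-contained proof of the whole theorem. Our separating system prints the binary digits of a random number whose density is proportional to $(y-\alpha)^2$, with $\alpha$ irrational. It has dimension three because quadratics form a three-dimensional space, and the pigeonhole principle shows that it has no finite HMM. We also shorten the proof that PSRs are more general than interpretable input/output observable operator models.

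## 1 Introduction

A model of a partially observed system has to summarize the past. Hidden Markov models (HMMs) and partially observable Markov decision processes (POMDPs) do so with a distribution over hidden states. Predictive state representations (Littman, Sutton, & Singh, 2001) do so with predictions about the future. The main theorem of Singh, James, and Rudary (2004) compares the two approaches in three claims:

- Linear PSRs with $k$ core tests model exactly the systems of linear dimension $k$.
- Every finite POMDP, HMM, or finite-order Markov model describes a system of finite linear dimension.
- Some uncontrolled system of linear dimension three has no model of any of these kinds.

The first two claims are a few lines of linear algebra, familiar from realization theory (Carlyle & Paz, 1971; Fliess, 1974). The work lies in the third, for which Singh et al. cite the "probability clock" of Jaeger (1998, 2000).

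The clock and its predecessors (Fox & Rubin, 1968; Dharmadhikari & Nadkarni, 1970) are built around an irrational rotation. HMMs are then excluded by one of two tools. The first is the Perron–Frobenius theorem on eigenvalues of maximal modulus (see Fanizza, Lumbreras, & Winter, 2022). The second is the invariant polyhedral cone criterion of Dharmadhikari (1963) and Heller (1965). One must also check that the rotation yields non-negative probabilities, which takes care (Jaeger, 2012).

The most elementary earlier argument we know is that of Denis and Esposito (2006), who exhibit a finite-rank distribution on finite words whose support is not a regular language. To reach the third claim by that route, one must construct and normalize their series, convert it into a process that never stops, and determine the rank of that process.

Our example needs none of these steps. It is the digit sequence of a random number, so it is a valid system by definition. Its dimension is that of a space of polynomials. HMMs are excluded by comparing the zeros of two of these polynomials. The example has two observations, and the same proof works in every dimension $n\ge 3$.

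Two ideas are borrowed. The first is that an irrational zero of a polynomial density prevents a finite automaton from generating its digits. This is due to Knuth and Yao (1976), for automata driven by fair coins, and Kindler and Romik (2004) completed their characterization. We claim no priority for this obstruction. We prove it directly for the arbitrary real probabilities that an HMM may use. The second idea is to count the possible *sets* of hidden states, as in the subset construction of Rabin and Scott (1959), which also underlies Denis and Esposito's argument. Our contribution is to observe that these digit sequences have finite linear dimension, and to obtain from this a short proof of the separation. No proof below relies on a cited result.

## 2 Systems and Their Matrices

We follow the definitions of Singh et al. (2004). Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations. For a sequence $w$ of action-observation pairs, a *system* specifies the probability $p(w)$ of seeing the observations of $w$ when the actions of $w$ are taken from the start. Thus $p\ge0$, $p(\phi)=1$ for the empty sequence $\phi$, and $p(w)=\sum_o p(wao)$ for every action $a$. Stationarity is not assumed. A system is *uncontrolled* if it has only one action, which we then drop from the notation.

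A *history* is a sequence $h$ with $p(h)>0$, and a *test* is any non-empty sequence $t$. The *system-dynamics matrix* $\mathcal D$ has a row for each history and a column for each test. Its entries are the predictions

$$\mathcal D_{h,t}=p(t|h)=\frac{p(ht)}{p(h)}.$$

The rank of $\mathcal D$ is the *linear dimension* of the system.

## 3 Models

### 3.1 Hidden-State and History-Based Models

A POMDP with $k$ states consists of an initial distribution on the states together with probabilities $prob(o,s'|s,a)$ of emitting $o$ and moving to $s'$ when action $a$ is taken in state $s$. This covers the usual conventions for when observations are emitted. An HMM is the case of one action.

Let $b_s(h)$ be the probability of being in state $s$ after history $h$, and let $u_s(t)$ be the prediction of test $t$ from state $s$. Conditioning on the current state gives

$$p(t|h)=\sum_{s=1}^k b_s(h)\,u_s(t),\qquad b_s(h)\ge0,\quad u_s(t)\ge0. \tag{1}$$

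This is the only property of POMDPs that we use.

An $\ell^{th}$-order Markov model keeps the last $\ell$ action-observation pairs as its state, starting from a designated such sequence. It draws each observation according to this state and the current action. It is therefore a POMDP with $(|\mathcal A||\mathcal O|)^\ell$ states.

**Lemma 1** *A system modeled by a POMDP or HMM with $k$ states has linear dimension at most $k$. A system modeled by an $\ell^{th}$-order Markov model has linear dimension at most $(|\mathcal A||\mathcal O|)^\ell$.*

**Proof** By Equation 1, every row of $\mathcal D$ lies in the span of $u_1,\dots,u_k$. □

### 3.2 The Digit System

Does every system of finite linear dimension have a finite POMDP? The following example shows that it does not.

Fix an irrational $\alpha\in(0,1)$ and an integer $n\ge3$. Draw a number $Y\in[0,1)$ with density

$$f(y)=c\,(y-\alpha)^2(1+y)^{n-3},$$

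where $c>0$ is the normalizing constant. The *digit system* emits the binary digits of $Y$, one per step. The case $n=3$, in which $f(y)=c\,(y-\alpha)^2$, already gives the claim of Singh et al.

For a binary string $t$, let $I_t\subset[0,1)$ be the half-open interval of numbers whose expansion begins with $t$. Each such interval has positive probability, so every binary string is a history. Suppose $h$ has length $i$ and spells the integer $r$ in base two. The digits that follow $h$ are those of $2^iY-r$, so a change of variable gives

$$p(t|h)=\int_{I_t}g_h(y)\,dy,\qquad\text{where}\quad g_h(y)=\frac{1}{2^i\,p(h)}\;f\!\left(\frac{r+y}{2^i}\right). \tag{2}$$

Conversely, the predictions determine the polynomial $g_h$. If $t_m$ denotes the first $m$ digits of a point $y\in[0,1)$, then $2^mp(t_m|h)$ is the average of $g_h$ over an interval shrinking to $y$. By continuity,

$$g_h(y)=\lim_{m\to\infty}2^m\,p(t_m|h). \tag{3}$$

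**Lemma 2** *The digit system has linear dimension $n$.*

**Proof** By Equations 2 and 3, the rows of $\mathcal D$ satisfy exactly the same linear relations as the polynomials $g_h$. These have degree $n-1$, so the rank is at most $n$.

For equality, choose $i$ with $2^i\ge n$ and put $G(y)=f(y/2^i)$. The histories of length $i$ supply positive multiples of $G(y),G(y+1),\dots,G(y+n-1)$. Repeated differences of these have degrees $n-1,n-2,\dots,0$, so they span a space of dimension $n$. □

**Theorem 3** *No HMM with finitely many states models the digit system.*

**Proof** Let $h_i$ be the first $i$ digits of $\alpha$. By Equation 2, the only zero of $g_{h_i}$ in $[0,1)$ is $\alpha_i=2^i\alpha-\lfloor2^i\alpha\rfloor$. These zeros are distinct, because $(2^i-2^j)\alpha$ is not an integer when $i\ne j$.

Suppose a finite HMM models the system. There are only finitely many possibilities for the set $\{s: b_s(h)>0\}$, so it is the same for some $h_i$ and $h_j$ with $i\ne j$. Hence there is a constant $C$ with $b_s(h_i)\le C\,b_s(h_j)$ for every $s$. Equation 1 then gives $p(t|h_i)\le C\,p(t|h_j)$ for every test $t$. Applying Equation 3 at $y=\alpha_j$, we obtain

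$$0<g_{h_i}(\alpha_j)\le C\,g_{h_j}(\alpha_j)=0,$$

a contradiction. □

The same conclusion holds for POMDPs over any action set. Let the digit system ignore its actions. A finite POMDP for it would become a finite HMM for it once the action is held fixed.

## 4 Predictive State Representations

It remains to connect linear dimension with PSRs. The argument is the standard one, included so that the proof is complete.

For a list of tests $Q=(q_1,\dots,q_k)$, let $p(Q|h)$ be the row vector of their predictions, and write $aoQ=(aoq_1,\dots,aoq_k)$. A *linear PSR* on $Q$ consists of vectors $m_{ao}$ and matrices $M_{ao}$ such that, for every history $h$,

$$p(ao|h)=p(Q|h)\,m_{ao},\qquad p(aoQ|h)=p(Q|h)\,M_{ao}. \tag{4}$$

Its state is $p(Q|h)$. The first identity predicts the next observation. Dividing the second by the first gives the next state $p(Q|hao)$ whenever $p(ao|h)>0$. Starting from $p(Q|\phi)$, the PSR therefore generates the whole system. The tests in $Q$ are called *core tests* when their columns in $\mathcal D$ are also linearly independent.

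**Lemma 4** *A system has a linear PSR on $Q$ if and only if the columns of $Q$ span all the columns of $\mathcal D$.*

**Proof** Equation 4 says that the columns of the tests $ao$ and $aoq_j$ lie in the span of the columns of $Q$. This proves the "if" direction.

Conversely, assume Equation 4. We show by induction on the length of $t$ that some vector $m_t$ satisfies $p(t|h)=p(Q|h)\,m_t$ for all $h$. Length one is given. If the claim holds for $t$ and $p(ao|h)>0$, then

$$p(aot|h)=p(ao|h)\,p(Q|hao)\,m_t=p(aoQ|h)\,m_t .$$

If $p(ao|h)=0$, the first and last expressions both vanish. So $m_{aot}=M_{ao}m_t$ works for every $h$. □

We can now assemble the main theorem.

**Theorem 5**

*(a) A system has a linear PSR with $k$ core tests if and only if its linear dimension is $k$. No linear PSR for that system uses fewer than $k$ tests.*

*(b) A system modeled by a $k$-state POMDP or HMM has a linear PSR with at most $k$ core tests. A system modeled by an $\ell^{th}$-order Markov model has one with at most $(|\mathcal A||\mathcal O|)^\ell$ core tests.*

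*(c) For every $n\ge3$, some uncontrolled system with two observations has a linear PSR with $n$ core tests, but has no finite HMM, no finite POMDP, and no Markov model of finite order.*

**Proof** By Lemma 4, the lists of tests that carry a linear PSR are those whose columns span the column space of $\mathcal D$, and the lists of core tests are those whose columns form a basis. This gives (a). Part (b) follows from (a) and Lemma 1. Part (c) follows from (a), Lemma 2, and Theorem 3, since for an uncontrolled system each of the three kinds of model is a finite HMM. □

As an illustration, take the digit system with $n=3$. The cubic $F(x)=\int_0^xg_h$ vanishes at $0$, so it is determined by its values at $\tfrac14$, $\tfrac12$, and $1$. Hence $0$, $1$, and $00$ are core tests. Interpolating $F$ at $\tfrac34$ gives, for every history,

$$p(10|h)=\tfrac34\,p(0|h)+\tfrac14\,p(1|h)-p(00|h).$$

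A PSR may use a negative weight such as this one. Equation 1 allows none, and that restriction is what the proof of Theorem 3 exploits.

## 5 PSRs and Interpretable IO-OOMs

Singh et al. (2004) also separate PSRs from Jaeger's interpretable input/output observable operator models (IO-OOMs). The state of such a model is a vector of sums of predictions of tests that all share one fixed action sequence $\bar a$. Every prediction the model makes is computed from this state.

Their example is stochastic, with four states and five observations. A deterministic system with three states and two observations is enough. The underlying phenomenon, that states can be pairwise distinguishable although no single experiment distinguishes them all, goes back to Moore (1956).

**Theorem 6** *Some controlled system has a linear PSR with at most three core tests, but has no interpretable IO-OOM of any dimension.*

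**Proof** An agent starts in the middle of a corridor of three cells. The actions $L$ and $R$ move it one cell left or right, and it stays put if it meets a wall. It observes $1$ if it is now in the middle cell and $0$ otherwise. Theorem 5(b) supplies the PSR.

Suppose there is an interpretable IO-OOM. By symmetry, assume that $\bar a$ is empty or begins with $L$. From either the left or the middle cell, $L$ leads to the left cell and yields observation $0$. So the model has the same state after the histories $L0$ and $\phi$. But $p(R1|L0)=1$ while $p(R1|\phi)=0$, a contradiction. □

## 6 Conclusion

We have given a self-contained proof that linear PSRs model exactly the systems of finite linear dimension, and that this class strictly contains the systems with a finite POMDP or a finite-order Markov model. The proof replaces spectral theory and invariant cones by a change of variable and the pigeonhole principle. Unlike the examples of Fox and Rubin, the digit system is not stationary, but the theorem does not ask for that.

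Reading a digit rescales a polynomial density and preserves its degree, so finitely many predictions suffice. Reading the digits of $\alpha$ also moves the zero of that density through infinitely many positions. An HMM would need a different set of possible hidden states for each of them.

## References

Carlyle, J. W., & Paz, A. (1971). Realizations by stochastic finite automata. *Journal of Computer and System Sciences, 5*.

Denis, F., & Esposito, Y. (2006). Rational stochastic languages. arXiv:cs/0602093.

Dharmadhikari, S. W. (1963). Sufficient conditions for a stationary process to be a function of a finite Markov chain. *Annals of Mathematical Statistics, 34*.

Dharmadhikari, S. W., & Nadkarni, M. G. (1970). Some regular and non-regular functions of finite Markov chains. *Annals of Mathematical Statistics, 41*.

Fanizza, M., Lumbreras, J., & Winter, A. (2022). Quantum theory in finite dimension cannot explain every general process with finite memory. arXiv:2209.11225.

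Fliess, M. (1974). Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées, 53*.

Fox, M., & Rubin, H. (1968). Functions of processes with Markovian states. *Annals of Mathematical Statistics, 39*.

Heller, A. (1965). On stochastic processes derived from Markov chains. *Annals of Mathematical Statistics, 36*.

Jaeger, H. (1998). *Discrete-time, discrete-valued observable operator models: A tutorial*. Technical report, GMD.

Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Computation, 12*(6), 1371–1398.

Jaeger, H. (2012). An improved probability clock: Addendum to the original OOM article from the year 2000. Online note.

Kindler, G., & Romik, D. (2004). On distributions computable by random walks on graphs. *Proceedings of the Fifteenth Annual ACM-SIAM Symposium on Discrete Algorithms*.

Knuth, D. E., & Yao, A. C. (1976). The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*. Academic Press.

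Littman, M. L., Sutton, R. S., & Singh, S. (2001). Predictive representations of state. *Advances in Neural Information Processing Systems 14*.

Moore, E. F. (1956). Gedanken-experiments on sequential machines. In *Automata Studies*. Princeton University Press.

Rabin, M. O., & Scott, D. (1959). Finite automata and their decision problems. *IBM Journal of Research and Development, 3*.

Singh, S., James, M. R., & Rudary, M. R. (2004). Predictive state representations: A new theory for modeling dynamical systems. *Proceedings of the Twentieth Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.4167.
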